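# Out-of-Variable Generalization and Implicitly Additive Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome often has more causes than any one dataset records. We ask which mechanisms $Y=\phi(X)+\epsilon$ can be recovered when each environment shows $Y$ with only a subset $X_S$ of its causes and no functional form is assumed. The answer is governed by *implicit additivity*: whether $\phi(x)$ solves a balance equation $\sum_S u_S(x_S,y)=0$ with one term per environment. We prove a local dichotomy for smooth mechanisms, valid for every collection of environments with one explicit exception. Either such an equation holds, or there are arbitrarily small smooth perturbations of $\phi$ that preserve every observed distribution exactly and change any prescribed out-of-variable predictor. For monotone mechanisms and environments that share a common set of causes and are otherwise disjoint, the dichotomy is global: either the whole mechanism is identifiable among all measurable functions, or no out-of-variable predictor is identifiable even among smooth ones. We also characterize stable identification in general, and we determine the minimax rate for balance equations that are polynomial in the outcome.

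## 1 Introduction

Regression models are usually trained on records that contain all of their inputs. Science seldom has such records. One study relates an outcome to diet, another relates it to genotype, and the question of interest concerns both.

Guo, Wildberger and Schölkopf (2024) call this *out-of-variable* (OOV) generalization. They prove that consistency between fitted regression functions does not determine the predictor on a new set of variables. They also show that residuals carry more information: the third moment of the residual identifies a mechanism that is affine in one missing, skewed cause. This leaves the basic question open. If we use the whole residual distribution in every environment, which mechanisms can be learned?

Several lines of work bear on this question.

**Marginal problems** concern the merging of distributions on overlapping sets of variables. Causal versions restrict the model class (Janzing, 2018), select a joint law by maximum entropy (Garrido Mejia et al., 2022), or study the set of compatible discrete models (Gresele et al., 2022). We ask when exactly one continuous mechanism is compatible with the data.

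**Additivity** is the usual route to positive results. Roquero Gimenez and Rothenhäusler (2022), Kekić et al. (2025) and Russo and Somers (2026) take the mechanism to be a sum of terms that can be studied separately. The first two also handle confounding, which we do not. Our condition allows interactions of every order, and we prove converses for it. Economists know it as implicit additivity (Hanoch, 1975).

**Sets of uniqueness** are the closest mathematical precedent. A set $\{\sum_i f_i(x_i)\ge0\}$ is determined by its marginals (Chow, 1961; Fishburn et al., 1990), and Lorentz (1949) settled the planar problem. Diakonikolas and Kane (2019) prove a robust version for Boolean polynomial threshold functions and use it to learn from partially observed examples. The easy directions of our identification theorems apply this classical argument to all level sets at once. In three or more dimensions the converse fails for measurable sets (Kemperman, 1991; see also Kellerer, 1993). We show that it holds locally for smooth mechanisms, even if the competitors must be smooth too. With one cause per environment, the relevant integrability condition is that of web geometry and additive utility theory (Blaschke and Bol, 1938; Debreu, 1960).

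We make four contributions.

- We prove the local dichotomy between implicit additivity and the existence of smooth, exactly indistinguishable mechanisms (Theorem 1). This is the main result.
- We show that stable identification is equivalent to the existence of an additive potential with quadratic growth, without any smoothness (Theorem 3).
- We characterize identifiability globally for smooth monotone mechanisms in the dataset-merging scenario of Guo et al., with any number of datasets and causes (Theorem 4).
- We give an estimator that needs neither joint labelled samples nor the noise level, and we prove it minimax optimal (Theorem 5).

Two examples show that the boundary is not where one might expect. The softmax average $\sum_i x_ie^{x_i}/\sum_i e^{x_i}$ couples all of its inputs, yet it is identified by environments that record one cause each. The polynomial $x_1+x_2+x_3+x_4+x_1x_3$ has a single interaction, yet the environments $(X_1,X_2,Y)$ and $(X_3,X_4,Y)$ identify none of its OOV predictors.

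## 2 Out-of-Variable Generalization from Several Environments

Let $X$ have a positive density $p$ on $[0,1]^d$, and let
$$Y:=\phi(X)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2)\ \text{independent of }X .$$
A *mechanism* is a measurable function from the cube to a fixed compact interval $J$. Both $\phi$ and $\sigma\ge0$ are unknown. The causes may be dependent. Their law is available from unlabelled data, so we hold $p$ fixed when discussing identification.

A *design* $\mathcal S$ is a nonempty family of proper subsets of $[d]=\{1,\dots,d\}$. Environment $S\in\mathcal S$ reveals the law of $(X_S,Y)$. Let $\mathcal K$ be the family of all subsets of members of $\mathcal S$. An *OOV target* is a set $T\subseteq[d]$ outside $\mathcal K$, and its predictor is
$$f^\phi_T(x_T)=\mathbb E[\phi(X)\mid X_T=x_T].$$
Write $\psi\sim\phi$ if $(X_S,\psi(X))$ and $(X_S,\phi(X))$ have the same law for every $S\in\mathcal S$.

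**Observation (Removing the noise).** *The models $(\phi,\sigma)$ and $(\psi,\sigma')$ agree in all environments if and only if $\sigma=\sigma'$ and $\psi\sim\phi$.*

Indeed, suppose they agree and $\sigma'>\sigma$. Dividing characteristic functions shows that the bounded variable $\phi(X)$ has a nondegenerate Gaussian summand, which is impossible. So $\sigma=\sigma'$, and the same division gives $\psi\sim\phi$. The converse is immediate.

**Definition 1 (Identifiability).** The predictor $f_T^\phi$ is *identifiable* in a class of mechanisms if $f^\psi_T=f^\phi_T$ almost everywhere for every $\psi\sim\phi$ in the class. If no class is named, all mechanisms compete. Taking $T=[d]$ defines identifiability of $\phi$.

## 3 Residual Generalization without Functional Assumptions

### 3.1 Problem Formulation

Call $u(x,y)$ *additive* if $u=\sum_{S\in\mathcal S}u_S(x_S,y)$. One may think of $u_S$ as a force on the outcome that is exerted by the causes in environment $S$.

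**Definition 2 (Equilibrium).** A mechanism $\phi$ is an *equilibrium* if there are bounded measurable $u_S$ such that, for almost every $x$ and all $y\in J\setminus\{\phi(x)\}$,
$$\int_{\phi(x)}^{y}u(x,t)\,dt>0 .$$
Thus $\phi(x)$ is the unique minimizer of an additive potential. The equilibrium is *stable* if the integral is at least $(y-\phi(x))^2$.

**Definition 3 (Equilibrium point).** Let $\phi$ be smooth, meaning $C^\infty$. An interior point $x^0$ is an *equilibrium point* if there are smooth $u_S$, defined near $(x^0_S,\phi(x^0))$, such that
$$u(x,\phi(x))=0\ \text{ near }x^0,\qquad \partial_yu(x^0,\phi(x^0))\neq0 .$$
An interior point is *regular* if all the derivatives $\phi_i:=\partial_i\phi$ are nonzero there.

Both kinds of points form open sets. Regular points are dense if, for example, $\phi$ is analytic and depends on every cause.

For $A\in\mathcal K$, we compare a mechanism $\psi$ with $\phi$ through
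$$F_A^\psi(x_A,y)=\int p(x)\big(\mathbf 1\{\psi(x)>y\}-\mathbf 1\{\phi(x)>y\}\big)\,dx_{A^c}.$$
These functions all vanish if and only if $\psi\sim\phi$. By Fubini's theorem, every bounded $u_A$ satisfies
$$\mathbb E\int_{\phi(X)}^{\psi(X)}u_A(X_A,y)\,dy=\iint F^\psi_A\,u_A\,dx_A\,dy. \tag{1}$$

### 3.2 Limits of OOV Generalization

Call a design *exceptional* if it has only one maximal environment and that environment omits exactly one cause.

**Theorem 1.** *Let $p$ and $\phi$ be smooth, and let the design be non-exceptional.*

*(a) Every equilibrium point has a neighbourhood $O$ with the following property: any mechanism $\psi\sim\phi$ that equals $\phi$ outside $O$ equals $\phi$ almost everywhere.*

*(b) Let $O$ be a nonempty open set of regular points that contains no equilibrium point, and let $T$ be any OOV target. Then there are smooth mechanisms $\psi$, equal to $\phi$ outside $O$ and arbitrarily close to $\phi$ in $C^\infty$, such that*
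$$\psi\sim\phi\qquad\text{and}\qquad f_T^\psi\ne f_T^\phi .$$

The two cases cover all regular points except a nowhere dense set. The mechanisms in (b) match the entire residual distribution in every environment, so no choice of moments or estimator can separate them. In particular, if even one OOV predictor is identifiable among smooth mechanisms, then equilibrium points are dense among the regular points.

The exception is needed. In the exceptional design, a mechanism increasing in the missing cause is determined among such mechanisms by its conditional quantiles. This is the base scenario of Guo et al. If instead two causes are never recorded, no regular point is an equilibrium point, and (b) applies to every smooth mechanism that has a regular point.

The proof (Appendix A.1) has two stages. First we show algebraically that, in the absence of equilibrium points, derivatives of an additive function can be computed from its restriction to the graph of $\phi$, or of any nearby mechanism. This inverts the linearized problem with a loss of derivatives, and the Nash–Moser theorem then gives exact solutions. The strategy of combining algebraic inversion with Nash–Moser is due to Nash and Gromov (Gromov, 1986, §2.3).

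**Corollary 2.** *Suppose that $p$ and $\phi$ are smooth and that every environment omits at least two causes. For large $m$ and almost every polynomial $q$ of degree at most $m$, no OOV predictor of $\phi+q$ is identifiable among smooth mechanisms. Here $J$ is any interval containing the range of $\phi+q$.*

### 3.3 Identification of Equilibrium Mechanisms

#### 3.3.1 With arbitrary environments

Set $\Delta(\psi,\phi)=\sum_{S\in\mathcal S}\|F^\psi_S\|_{L^1}$. Each term is the expected Wasserstein distance between the laws of $\psi(X)$ and $\phi(X)$ given $X_S$.

**Theorem 3.** *For every design, every equilibrium is identifiable. Moreover, for each $C>0$ the following are equivalent.*

1. *$\phi$ is a stable equilibrium with $|u_S|\le C$ for all $S$.*
2. *Every mechanism $\psi$ satisfies $\mathbb E(\psi(X)-\phi(X))^2\le C\,\Delta(\psi,\phi)$.*

The learner need not know that $\phi$ is an equilibrium, because all measurable mechanisms compete. The proof is a duality argument (Appendix A.3).

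#### 3.3.2 With shared and private causes

A *merging design* has environments $S_l=S_0\cup P_l$ for $l=1,\dots,m$. Here $m\ge2$, and $[d]$ is partitioned into a possibly empty set $S_0$ of shared causes and nonempty sets $P_l$ of private causes. Any two environments that together record all causes form such a design, as in Figure 2(c) of Guo et al. So do $d$ environments with one cause each.

**Theorem 4.** *Consider a merging design with $p$ and $\phi$ smooth. Assume that $\phi_i>0$ on the closed cube for every private cause $i$, and that regular points are dense. The following are equivalent.*

1. *Some OOV predictor is identifiable among smooth mechanisms.*
2. *Equilibrium points are dense.*
3. *$\phi$ is a stable equilibrium.*
4. *$\phi$ is identifiable among all measurable mechanisms.*

*For $m=2$, they are also equivalent to*
$$\Big(\frac{\partial_a}{\phi_a}-\frac{\partial_b}{\phi_b}\Big)\frac{\phi_i}{\phi_j}=0\qquad\text{for all } i,j\in P_1,\ a,b\in P_2. \tag{2}$$

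Appendix A.4 gives the proof. Generalization here is all or nothing: identifying one new predictor is no easier than identifying the whole mechanism. Condition (2) says that the trade-off between two private causes of one dataset may depend on the private causes of the other only through the value of $\phi$.

#### 3.3.3 Examples

**Ratios.** Suppose the $a_S,b_S$ are bounded and $\sum_Sb_S$ is bounded below by a positive constant. Then $\phi=\sum_Sa_S(x_S)/\sum_Sb_S(x_S)$ is a stable equilibrium, with $u_S$ proportional to $yb_S-a_S$. This covers additive models and softmax averages.

**Order statistics.** The $l$-th smallest of $a_1(x_1),\dots,a_d(x_d)$ is an equilibrium for single-cause environments. Take $u=\sum_i\mathbf 1\{a_i(x_i)<y\}-l+\tfrac12$.

**Trilinear polynomials.** The running example of Guo et al. is affine in each of three causes. For such $\phi$, the function $\Gamma_1=\phi_2\phi_3-(\phi-y)\,\partial_2\partial_3\phi$ depends only on $(x_1,y)$. Define $\Gamma_2$ and $\Gamma_3$ symmetrically. On the graph of $\phi$,
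$$\sum_i \frac{dx_i}{\Gamma_i(x_i,y)}=\frac{d\phi}{\phi_1\phi_2\phi_3}.$$
Integrating along level sets shows that every regular point is an equilibrium point. By Theorem 4, a trilinear mechanism with positive partial derivatives is identified by the three pairs $(X_i,Y)$, without assuming that it is a polynomial.

**A failure.** Take $\phi=x_1+x_2+x_3+x_4+x_1x_3$ and $P_1=\{1,2\}$, $P_2=\{3,4\}$. For $(i,j,a,b)=(1,2,3,4)$, the left side of (2) equals $1/(1+x_1)$. So no OOV predictor is identifiable.

## 4 Sample Efficiency

Suppose every cause is recorded in some environment, and put $k=\max_S|S|$. Fix $r\ge2$, $s>0$ and a sufficiently large constant $L$. Let $\mathcal U$ consist of the potentials
$$U(x,y)=\sum_{S\in\mathcal S}\sum_{j=1}^r a_{S,j}(x_S)\,y^j,\qquad \|a_{S,j}\|_{C^s}\le L,\qquad \partial_y^2U\ge1\ \text{ on }[0,1]^d\times\mathbb R,$$
where $C^s$ is the Hölder norm. Set $\phi_U(x)=\arg\min_yU(x,y)$. We observe $n$ samples of $(X_S,Y)$ from each environment and $n$ unlabelled samples $\tilde X^i$ of $X$, all independent. The noise level $\sigma\le1$ is unknown.

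**Estimator.** Let $H_j(y;\tau)=e^{-\tau\partial_y^2/2}y^j$ be the Hermite polynomials, and define
$$\hat\Lambda(U,\tau)=\sum_{S,j}\frac1n\sum_{i=1}^n a_{S,j}(X_S^i)\,H_j(Y_S^i;\tau)-\frac1n\sum_{i=1}^n\min_yU(\tilde X^i,y).$$
Each labelled term uses a single environment. Let $\mathcal U_n\subset\mathcal U$ be a minimal net of radius $n^{-s/(2s+k)}$ in the supremum norm of the coefficients.

1. Find the smallest $\hat\tau\in[0,2]$ with $\min_{U\in\mathcal U_n}\hat\Lambda(U,\hat\tau)\le0$. Take $\hat\tau=2$ if there is none.
2. Let $\hat U$ minimize $\hat\Lambda(\cdot,\hat\tau)$ over $\mathcal U_n$, and return $\hat\phi=\phi_{\hat U}$.

The criterion is a denoised loss of Fenchel–Young type (Blondel et al., 2020). Choosing the noise variance as a first root follows Lindsay (1989).

**Theorem 5.** *Let $s\ne k/2$ and $\rho_n=\max\{n^{-1/2},\,n^{-2s/(2s+k)}\}$. For every $p$,*
$$\sup_{U\in\mathcal U,\ \sigma\le1}\mathbb E\|\hat\phi-\phi_U\|^2_{L^2(p)}\le C\rho_n .$$
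*For uniform $p$ and known $\sigma=1$, every estimator has worst-case risk at least $c\rho_n$. The constants depend only on $\mathcal S,r,s,L$. At $s=k/2$ both bounds hold, with an extra factor $\log n$ in the upper bound.*

Appendix A.5 gives the proof. The exponent does not depend on $d$. With complete observations, least squares over the same net attains the usual rate $n^{-2s/(2s+k)}$. Splitting the variables across datasets therefore costs nothing in rate when $s<k/2$. When $s>k/2$, $n$ samples per environment are worth of order $n^{1/2+k/(4s)}$ complete ones.

## 5 Conclusion

Conditional means reveal the additive part of a mechanism. Residual distributions identify mechanisms that solve an additive equation, and for smooth mechanisms Theorem 1 shows that locally they identify no others.

Some questions remain open. For general overlapping designs we characterize local identification and stable global identification, but not global identification without stability. Theorem 1 needs a smooth covariate density, and it does not preclude identification inside a parametric family. Theorem 5 is a statistical guarantee: we make no claim about running time and report no experiments.

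## A Proofs

Write $\partial_A=\prod_{i\in A}\partial_i$. If a smooth additive function $u$ vanishes on the graph of $\phi$, then on that graph
$$\partial_iu=-\phi_i\,\partial_yu. \tag{3}$$
So any point at which some $\partial_iu\ne0$ is an equilibrium point.

### A.1 Theorem 1

#### A.1.1 Proof of part (a)

After changing the sign of $u$ if needed, choose a box $O$ and an interval $J'\supseteq\phi(O)$ such that the $u_S$ are bounded and $\partial_yu>0$ on $O\times J'$. Extend the $u_S$ by zero.

The variables $\psi(X)$ and $\phi(X)$ have the same law and agree when $X\notin O$. Hence $\psi\in J'$ almost everywhere on $O$. Therefore $\int_{\phi(x)}^{\psi(x)}u(x,y)\,dy>0$ for almost every $x$ with $\psi(x)\ne\phi(x)$. By (1), this integral has expectation zero, so $\psi=\phi$ almost everywhere. ∎

#### A.1.2 Recovering derivatives from the graph

**Lemma 6.** *Let $O$ be as in part (b). There are a closed box $Q\subset O$ with nonempty interior and an integer $M$ such that the following holds. For every $A\in\mathcal K$ and every smooth $\psi$ close to $\phi$ in $C^M(Q)$, there is a linear differential operator $D_{A,\psi}$ of order at most $M$ with*
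$$(\partial_Au)(x,\psi(x))=D_{A,\psi}\big[u(\cdot,\psi(\cdot))\big](x)\quad\text{on }Q \tag{4}$$
*for all smooth additive $u$. Its coefficients are fixed smooth functions of the derivatives of $\psi$ up to order $M$.*

**Proof.** *Setting.* Let $g_\alpha$, $|\alpha|\ge1$, be indeterminates that stand for the derivatives of an unspecified function. Write $g_i$ for those of first order. For $x\in O$, let $R_x$ be the ring of real rational functions in the $g_\alpha$ whose denominators do not vanish at $g_\alpha=\partial^\alpha\phi(x)$. It is a local ring, with maximal ideal $\mathfrak m_x$ and residue field $\mathbb R$. The derivations $\partial_i$ act on it by $\partial_ig_\alpha=g_{\alpha+e_i}$.

An identity between differential operators over $R_x$ involves finitely many denominators. It therefore also holds over $R_{x'}$ for $x'$ near $x$. It becomes an identity of ordinary operators near $x$ when we substitute for $g$ any $\psi$ close to $\phi$ in a suitable $C^M$ norm.

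Put $V_{ab}=g_a^{-1}\partial_a-g_b^{-1}\partial_b$. Call a pair $(I,\mathcal L)$ *admissible* if $\emptyset\ne I\subseteq[d]$, if $\mathcal L$ is a family of subsets of $I$ closed under taking subsets, and if $B\cup I^c\in\mathcal K$ for all $B\in\mathcal L$. In particular $I\notin\mathcal L$. For such a pair define:

- $\mathcal W$, the ring of differential operators over $R_x$ in the $\partial_i$ with $i\in I$;
- $\mathcal T$, its subring generated by $R_x$ and the $V_{ab}$ with $a,b\in I$;
- $\mathcal J$, the left ideal of $\mathcal W$ spanned by the $\partial^\alpha$ with $\operatorname{supp}\alpha\notin\mathcal L$;
- $\mathcal N_x=\mathcal W/(\mathcal T+\mathcal J)$, a left $\mathcal T$-module.

The $V_{ab}$ span the vector fields $\sum_{i\in I}r_i\partial_i$ with $\sum r_ig_i=0$, and these fields are closed under brackets. So the principal symbols of $\mathcal T$ form a polynomial ring $\operatorname{gr}\mathcal T$ in $|I|-1$ variables over $R_x$.

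We use two facts. The first follows from $\partial_i=g_iV_{ij}+(g_i/g_j)\partial_j$ by induction on the order.

**(F1)** If $\emptyset\ne I'\subseteq I$, the monomials in the $\partial_j$, $j\in I'$, generate $\mathcal W$ as a left $\mathcal T$-module.

Fix $j\in I$. For $m\ge|I|$, the same expansion writes $\partial_I\partial_j^{m-|I|}\in\mathcal J$ as a unit times $\partial_j^m$ plus $\mathcal T$-multiples of lower powers of $\partial_j$. This gives the second fact.

**(F2)** The classes of $\partial_j^m$, $m<|I|$, generate $\mathcal N_x$ over $\mathcal T$. Hence $\mathcal N_x=0$ amounts to finitely many identities and is an open condition on $x$.

*Claim. For every admissible pair, $\mathcal N_x=0$ on a dense open subset of $O$.*

The claim implies the lemma. For the pair $([d],\mathcal K)$ it gives, at some point of $O$, identities $\partial_A=D_A+Z_A$ with $D_A\in\mathcal T$ and $Z_A\in\mathcal J$. Substitute $\psi$ for $g$. Then $Z_A$ annihilates $u(\cdot,y)$ for each $y$, and $D_A$ differentiates only along level sets of $\psi$. This gives (4).

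We prove the claim by induction on $|I|+|\mathcal L|$. It is trivial if $\mathcal L$ is empty. If some $i$ belongs to every maximal member of $\mathcal L$, the pair $(I\setminus\{i\},\{B\in\mathcal L:i\notin B\})$ is admissible, and the claim follows from the induction hypothesis and (F1). We may therefore assume that the sets $H_B=I\setminus B$, for maximal $B\in\mathcal L$, cover $I$.

*Step 1: each maximal set gives a generator.* Let $B$ be maximal. The induction hypothesis for $\mathcal L\setminus\{B\}$ gives $\mathcal W=\mathcal T+\mathcal J+\mathcal W\partial_B$ on a dense open set. For $a\in H_B$ we have $\partial_a\partial_B\in\mathcal J$. Applying (F1) with $I'=H_B$, we see that the class $n_B$ of $\partial_B$ satisfies
$$\mathcal N_x=\mathcal Tn_B,\qquad V_{ab}\,n_B=0\quad(a,b\in H_B). \tag{5}$$

Let $\mathfrak a_B\subseteq\operatorname{gr}\mathcal T$ be the ideal of principal symbols of operators that annihilate $n_B$. Its radical $\mathfrak r$ does not depend on $B$. We recall the standard argument (cf. Coutinho, 1995), since $R_x$ is not Noetherian.

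Let $\mathcal N^B_m=\mathcal T_{\le m}n_B$. An operator $D$ of order $e$ has its symbol in $\mathfrak a_B$ if and only if $D\mathcal N^B_m\subseteq\mathcal N^B_{m+e-1}$ for all $m$. For two generators $n_B,n_{B'}$ there is a $c$ with $\mathcal N^B_m\subseteq\mathcal N^{B'}_{m+c}$ and $\mathcal N^{B'}_m\subseteq\mathcal N^{B}_{m+c}$ for all $m$. If the symbol of $D$ lies in $\mathfrak a_B$, it follows that
$$D^{2c+1}\mathcal N^{B'}_m\subseteq\mathcal N^{B'}_{m+(2c+1)e-1}.$$
So a power of that symbol lies in $\mathfrak a_{B'}$, as required.

Now let $V=V_{ab}$ with $a,b\in H_B$, and $V'=V_{a'b'}$ with $a',b'\in H_{B'}$. By (5), their symbols lie in $\mathfrak r$. So does the symbol of $[V,V']$, for the following reason. The map $D\mapsto[V,D]$ preserves the order filtration and the annihilator of $n_B$. It therefore induces a derivation $\delta$ of $\operatorname{gr}\mathcal T$ that preserves $\mathfrak a_B$. It also preserves $\mathfrak r$, because $\delta^n(f^n)\equiv n!\,(\delta f)^n$ modulo $f$.

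*Step 2: $\mathcal N_x$ is finitely generated over $R_x$ on a dense open set.* Let $H=H_B$, $H'=H_{B'}$, $a\in H$ and $a'\in H'$. We show that the symbol of $V_{aa'}$ lies in $\mathfrak r$. If there is a $b\in H\cap H'$, this follows from $V_{aa'}=V_{ab}+V_{ba'}$.

Suppose that $H$ and $H'$ are disjoint, and substitute $\phi$ for $g$. Let $\mathcal F$ be the distribution spanned by the fields $V$ with both indices in $H$ and the fields $V'$ with both indices in $H'$. Adding $V_{aa'}$ to $\mathcal F$ gives the distribution of all fields in the variables $H\cup H'$ that annihilate $\phi$. That distribution is involutive and has rank one greater.

If $\mathcal F$ were involutive on an open set, the Frobenius theorem would give a local first integral $f$ of $\mathcal F$ with $V_{aa'}f\ne0$. Locally we could write
$$f=u_1(x_{H^c},\phi)=u_2(x_{H'^c},\phi),$$
where $H^c,H'^c\in\mathcal K$ by admissibility. The additive function $u=u_1-u_2$ would vanish on the graph, with $\partial_{a'}u=-\phi_{a'}V_{aa'}f\ne0$ there. By (3) this gives an equilibrium point in $O$, a contradiction.

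So at each $x$ in a dense open set, some bracket $[V,V']$ lies outside $\mathcal F$. Over $R_x$, this bracket equals a unit times $V_{aa'}$ plus a combination of fields of the types $V$ and $V'$. By Step 1, the symbol of $V_{aa'}$ lies in $\mathfrak r$.

The sets $H_B$ cover $I$, so $\mathfrak r$ contains all linear symbols. Thus $\mathfrak a_B$ contains all homogeneous symbols of large degree, and $\mathcal N_x=\mathcal N^B_m$ for some $m$.

*Step 3: a nonzero module gives a formal solution.* If the claim fails, there is an open set on which $\mathcal N_x$ is finitely generated over $R_x$ and nonzero. By Nakayama's lemma, the real vector space $\bar{\mathcal N}_x=\mathcal N_x/\mathfrak m_x\mathcal N_x$ has finite positive dimension there. Choose $x^0$ in this set to minimize the dimension, and choose monomials $n_1,\dots,n_q$ that give a basis at $x^0$.

By Nakayama's lemma, the $n_l$ generate $\mathcal N_{x^0}$ over $R_{x^0}$. In particular, the generators in (F2) and all the $V_{ab}n_l$ are combinations of the $n_l$. These finitely many identities hold near $x^0$. Hence the $n_l$ span $\bar{\mathcal N}_x$ for nearby $x$, and by minimality they form a basis.

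Substitute $\phi$ for $g$, and form the module $\mathcal W/(\mathcal T+\mathcal J)$ with smooth coefficients near $x^0$. The same identities show that the $n_l$ generate it over the smooth functions. It is free on them, because a linear relation would evaluate at each $x$ to a relation in $\bar{\mathcal N}_x$.

Take local coordinates $(t_1,\dots,t_{|I|-1},x_{I^c},\phi)$. The commuting fields $\partial/\partial t_\nu$ span the same distribution as the $V_{ab}$. They act on the column $\mathbf n=(n_l)$ by $\partial_{t_\nu}\mathbf n=\Xi_\nu\mathbf n$, with smooth matrices $\Xi_\nu$. Their commutation is exactly the integrability condition for the linear system $\partial_{t_\nu}\mathbf c=\Xi_\nu\mathbf c$. So this system has a smooth local solution with $\mathbf c(x^0)\ne0$.

The linear map $n_l\mapsto\mathbf c_l$ sends the module to smooth functions and commutes with the $V_{ab}$. Let $c_\alpha$ be the image of $\partial^\alpha$. These functions are not all zero at $x^0$, they satisfy $c_0=0$, and
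$$V_{ab}\,c_\alpha=\frac{c_{\alpha+e_a}}{\phi_a}-\frac{c_{\alpha+e_b}}{\phi_b},\qquad c_\alpha=0\ \text{ if }\operatorname{supp}\alpha\notin\mathcal L. \tag{6}$$

*Step 4: the formal solution comes from an additive function.* We show by induction on $|\mathcal L|$ that any family satisfying (6) has the form $c_\alpha(x)=(\partial_x^\alpha u)(x,\phi(x))$ near $x^0$, with $u$ smooth and additive. For empty $\mathcal L$, take $u=0$.

Let $B$ be maximal, and let $1_B$ be its indicator multi-index. By (6), $V_{ab}c_{1_B}=0$ for $a,b\in I\setminus B$. So locally $c_{1_B}=f(x_{B\cup I^c},\phi)$ for a smooth $f$. Choose $u_B(x_{B\cup I^c},y)$ with $\partial_Bu_B=f$. By the chain rule, the family
$$c'_\alpha=c_\alpha-(\partial^\alpha u_B)(x,\phi(x))$$
also satisfies (6), and $c'_{1_B}=0$. If $\operatorname{supp}\alpha=B$, $a\in B$ and $b\in I\setminus B$, then (6) reads $c'_{\alpha+e_a}=\phi_aV_{ab}c'_\alpha$. Hence all $c'_\alpha$ with support $B$ vanish, and the induction hypothesis applies to $\mathcal L\setminus\{B\}$.

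Finally, take $\alpha$ of least order such that $c_\alpha$ is not identically zero on this neighbourhood. Since $c_0=0$, we can write $\alpha=\beta+e_i$. The additive function $\partial^\beta u$ vanishes on the graph, but its derivative in $x_i$ does not. By (3) there is an equilibrium point in $O$. This contradiction proves the claim. ∎

#### A.1.3 Proof of part (b)

Suppose an environment $S$ omits only one cause $j$. The design is non-exceptional, so $j$ is recorded elsewhere. Near a regular point, solving $\phi=y$ for $x_j$ gives an additive equation $x_j-h(x_S,y)=0$. Every regular point is then an equilibrium point, and there is nothing to prove. So assume that each environment omits at least two causes.

We use the Nash–Moser theorem in the following form (Hamilton, 1982, Theorem III.1.1.3).

> A smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally surjective if its derivative has a smooth tame family of right inverses.

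Our spaces are graded by the $C^n$ norms. A linear map is tame if $\|Lf\|_{C^n}\le C_n\|f\|_{C^{n+n_0}}$ for a fixed $n_0$. We also use these facts from Part II of Hamilton's paper:

- Nonlinear differential operators, and composition and inversion of diffeomorphisms of a compact manifold, are smooth tame.
- Composites of smooth tame maps are smooth tame.
- The smooth functions on a compact manifold form a tame space, and tame direct summands and finite products of tame spaces are tame.

*Step 1: the nonlinear map.* Take the box $Q$ of Lemma 6. After an affine change of each coordinate, $Q=[0,1]^d$ and all $\phi_i>0$ near $Q$. Let $\mathsf E$ be the space of smooth functions on $\mathbb R^d$ supported in $Q$.

The space $\mathsf E$ is tame. To see this, place $Q$ in a torus. In each coordinate in turn, subtract from a function the extension (Seeley, 1964) of its restriction to $\{x_i\notin(0,1)\}$. This is a projection onto $\mathsf E$ that is bounded in every $C^n$.

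For $A\in\mathcal K$ put
$$\Omega_A=\{(x_A,y):x_A\in[0,1]^A,\ \phi(x_A,\mathbf 0)\le y\le\phi(x_A,\mathbf 1)\}.$$
Let $\mathsf H$ be the space of families $(h_A)_{A\in\mathcal K}$ in which $h_A$ is smooth, is supported in $\Omega_A$, and satisfies $\int h_A\,dx_j=h_{A\setminus\{j\}}$ for $j\in A$. For $v\in\mathsf E$ near zero, set $\psi=\phi+v$ and $\Phi(v)=(F_A^\psi)_{A\in\mathcal K}$.

Fix $j\notin A$. Let $\Theta_v$ be the diffeomorphism that changes only $x_j$, is the identity outside $Q$, and satisfies $\phi\circ\Theta_v=\psi$. Its value at $x$ is a smooth function of $(x,v(x))$. Writing $\Theta_{v*}p$ for the transported density, we have
$$F^\psi_A=\int(\Theta_{v*}p-p)\,\mathbf 1\{\phi>y\}\,dx_{A^c}.$$
This integration is a fixed linear map on $\mathsf E$. It is bounded in each $C^n$, as one sees by using $\phi$ in place of $x_j$ as a coordinate. Also, $\psi$ is increasing on $Q$ and equals $\phi$ on its boundary, so $F_A^\psi$ is supported in $\Omega_A$. Hence $\Phi$ is a smooth tame map into $\mathsf H$. By (1), its derivative $L_v$ is characterized by
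$$\iint(L_v\dot v)_A\,u_A\,dx_A\,dy=\int p\,\dot v\;u_A(x_A,\psi(x))\,dx. \tag{7}$$

*Step 2: lifting.* Let $f$ be smooth and supported in $\Omega_A$. We construct $\tilde f\in\mathsf E$, linear in $f$ and smooth tame in $(v,f)$, such that
$$\int \tilde f(x)\,u_A(x_A,\psi(x))\,dx=\iint f\,u_A\,dx_A\,dy\quad\text{for all smooth }u_A. \tag{8}$$
It suffices to find a solution $\tilde f_0$ for $v=0$, because $(\tilde f_0\circ\Theta_v)\det D\Theta_v$ then works for $v$.

Write $x_{A^c}=t\mathbf 1+\varrho w$, where $t=x_j$, $\varrho=t(1-t)$, $w_j=0$ and $\|w\|_\infty\le\frac12$. For fixed $(x_A,w)$, the map $t\mapsto\phi$ has positive derivative $\partial_t\phi$ and runs from $\phi(x_A,\mathbf 0)$ to $\phi(x_A,\mathbf 1)$. Let $\theta(w)$ be a smooth probability density supported in $\|w\|_\infty<\frac12$. Set
$$\tilde f_0(x)=f(x_A,\phi(x))\,\kappa(x),\qquad \kappa=\theta(w)\,\varrho^{\,1-|A^c|}\,\partial_t\phi ,$$
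and extend it by zero. Since $dx_{A^c}=\varrho^{|A^c|-1}dt\,dw$, identity (8) holds.

We have $|\partial^\alpha\kappa|\le C_\alpha\varrho^{-d-|\alpha|}$. On the support of $\kappa$, the point $(x_A,\phi(x))$ is within $O(\varrho)$ of the boundary of $\Omega_A$, where $f$ vanishes to infinite order. So for $|\beta|\le n$, Taylor's theorem gives
$$|\partial^\beta[f(x_A,\phi(x))]|\le C_n\|f\|_{C^{n+d+1}}\,\varrho^{\,n+d+1-|\beta|}.$$
By the Leibniz rule, the derivatives of $\tilde f_0$ of order $n$ are at most $C_n\varrho\|f\|_{C^{n+d+1}}$. Thus $\tilde f_0\in\mathsf E$ and the lift is tame.

*Step 3: a right inverse.* Given $h\in\mathsf H$, we solve $L_v\dot v=h$. Start from $\dot v=0$ and treat the sets $A\in\mathcal K$ in order of increasing size. When we reach $A$, the residual $h-L_v\dot v\in\mathsf H$ vanishes on all earlier sets. Its component $r_A$ therefore integrates to zero in each $x_i$ with $i\in A$. Put
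$$f(x_A,y)=\int_{x'\le x_A}r_A(x',y)\,dx'=(-1)^{|A|}\int_{x'\ge x_A}r_A(x',y)\,dx' .$$
Then $\partial_Af=r_A$, and $f$ vanishes unless $x_A\in[0,1]^A$. By monotonicity of $\phi$, the first integral vanishes if $y>\phi(x_A,\mathbf 1)$, and the second vanishes if $y<\phi(x_A,\mathbf 0)$. So $f$ is supported in $\Omega_A$.

Add $(-1)^{|A|}p^{-1}D_{A,\psi}^{\top}\tilde f$ to $\dot v$, where $\top$ denotes the formal transpose. By (7) and (4), this changes the pairing of $(L_v\dot v)_{A'}$ with a test function $u_{A'}$ by
$$(-1)^{|A|}\int \tilde f(x)\,(\partial_Au_{A'})(x_{A'},\psi(x))\,dx .$$
For earlier sets $A'$ this is zero, since $A\not\subseteq A'$. For $A'=A$ it equals $\iint r_Au_A$, by (8) and integration by parts. The new residual thus vanishes on $A$ as well.

After finitely many steps we obtain a right inverse $G_v$ of $L_v$. It is a composite of smooth tame maps, so it is smooth tame. The identity $L_0G_0=\mathrm{id}$ makes $\mathsf H$ a tame direct summand of $\mathsf E$, so $\mathsf H$ is tame.

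*Step 4: moving the target predictor.* Let $x^1$ be the centre of $Q$ and let $A\in\mathcal K$. Among the vectors $\xi$ supported on $T$, those for which $\xi_{A^c}$ is a multiple of $\nabla_{A^c}\phi(x^1)$ form a subspace. It is a proper subspace: it does not contain $e_i$ for $i\in T\setminus A$, because $|A^c|\ge2$ and $x^1$ is regular. Choose $\xi$ supported on $T$ and outside all these subspaces.

Let $\vartheta\ge0$ be a nonzero smooth bump with small support around $x^1$. For each $A$ there are $a,b\notin A$ with $V_{ab}(\xi\cdot x)\ne0$ on that support, where $V_{ab}$ is now formed from $\phi$. Set
$$z_\lambda=\vartheta\cos(\lambda\,\xi\cdot x),\qquad \ell_\lambda(v)=\int p\,v\cos(\lambda\,\xi\cdot x)\,dx .$$
The field $V_{ab}$ annihilates every function of $(x_A,\phi)$. Integrating by parts $N$ times along it in (7) shows that $\|L_0z_\lambda\|_{C^n}=O(\lambda^{n-N})$ for all $n$ and $N$. Hence $G_0L_0z_\lambda\to0$ as $\lambda\to\infty$, whereas $\ell_\lambda(z_\lambda)\to\frac12\int p\,\vartheta>0$.

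Fix a large $\lambda$. Write $\ell=\ell_\lambda$ and $e_v=z_\lambda-G_vL_vz_\lambda$. Then $L_ve_v=0$, and $\ell(e_v)\ne0$ for $v$ near zero. The derivative of $(\Phi,\ell)$ therefore has the smooth tame right inverse
$$(h,t)\longmapsto G_vh+\frac{t-\ell(G_vh)}{\ell(e_v)}\,e_v .$$

By the Nash–Moser theorem, every neighbourhood of zero in $\mathsf E$ contains a $v$ with $\Phi(v)=0$ and $\ell(v)\ne0$. The function $\psi=\phi+v$ has the same range as $\phi$ and satisfies $\psi\sim\phi$. Since $\cos(\lambda\,\xi\cdot x)$ depends only on $x_T$, the condition $\ell(v)\ne0$ implies $f_T^\psi\ne f^\phi_T$. ∎

### A.2 Corollary 2

Suppose $x$ is an equilibrium point of $\phi+q$. By implicit differentiation, the Taylor polynomial of $\phi+q$ of degree $m$ at $x$ is a smooth function of its value and of the derivatives of the $u_S$ up to order $m$. Each $u_S$ has at most $d-1$ arguments, so these are $O(m^{d-1})$ numbers. Together with $x$, they determine $q$ smoothly.

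The polynomials of degree at most $m$ form a space of dimension $\binom{m+d}{d}$. For large $m$, those $q$ for which $\phi+q$ has an equilibrium point therefore form a null set. Also, the centre of the cube is regular for almost every $q$. Apply Theorem 1(b). ∎

### A.3 Theorem 3

Summing (1) over the environments gives
$$\mathbb E\int_{\phi(X)}^{\psi(X)}u(X,y)\,dy=\sum_S\iint F_S^\psi u_S .$$
This proves that equilibria are identifiable and that 1 implies 2.

Now assume 2. Give $\prod_SL^1([0,1]^S\times J)$ the sum norm. Let $\mathcal C$ be the closure of the set of points
$$z(\psi)=\big((F_S^\psi)_S,\ \mathbb E(\psi-\phi)^2\big).$$

We first show that $\mathcal C$ is convex. Given $\psi_1$ and $\psi_2$, let $\psi^{(n)}$ equal $\psi_1$ where $\sin(n\sum_ix_i)>0$ and $\psi_2$ elsewhere. Since $S\ne[d]$, for fixed $x_S$ the indicator of this set converges weak-$*$ to $\frac12$ as a function of $x_{S^c}$. By dominated convergence, $z(\psi^{(n)})$ converges to the midpoint of $z(\psi_1)$ and $z(\psi_2)$. So $\mathcal C$ is closed and midpoint convex, hence convex.

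The set $\mathcal C$ contains zero and misses the open convex cone $\{(F,t):t>C\|F\|\}$. By the Hahn–Banach theorem, some functional $at-\sum_S\iint F_Su_S$, with $u_S\in L^\infty$, is positive on the cone and nonpositive on $\mathcal C$. Positivity gives $a>0$. After normalizing $a=1$, it also gives $|u_S|\le C$. Nonpositivity says that
$$\mathbb E(\psi-\phi)^2\le\mathbb E\int_{\phi(X)}^{\psi(X)}u(X,y)\,dy\quad\text{for all }\psi .$$
Take $\psi$ equal to a rational $y\in J$ on an arbitrary measurable set and equal to $\phi$ elsewhere. This gives the stability inequality for almost every $x$ and all rational $y\in J$. Continuity extends it to all $y\in J$. ∎

### A.4 Theorem 4

Theorem 1 shows that 1 implies 2, and Theorem 3 shows that 3 implies 4. Clearly 4 implies 1. We now assume 2 and prove 3. For $m=2$ the argument passes through (2), which also proves the last assertion. Throughout, $V_{ab}=\partial_a/\phi_a-\partial_b/\phi_b$ for private $a,b$.

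*Step 1: level sets.* Fix $x_{S_0}$ and a level $y$ strictly between $\phi(x_{S_0},\mathbf 0)$ and $\phi(x_{S_0},\mathbf 1)$. Let $\Sigma$ be the set $\{\phi=y\}$ in the open cube of private causes. Its projection to the coordinates $P_l$ is
$$O_l=\{x_{P_l}\in(0,1)^{P_l}:\phi(x_{S_l},\mathbf 0)<y<\phi(x_{S_l},\mathbf 1)\}.$$

After applying the logit map to each private coordinate, every line with direction $\mathbf 1$ meets $\Sigma$ exactly once and transversally. So $\Sigma$ is contractible.

Moreover, any two distinct points of $\Sigma$ are joined within $\Sigma$ by a path that is monotone in each coordinate. To construct it, move the coordinates that must increase a fraction $t$ of the way. Move those that must decrease by the unique fraction that restores $\phi=y$. This second fraction increases smoothly from $0$ to $1$ with $t$. It follows that $\Sigma$ has intrinsic diameter at most $d$ and that its coordinate slices are connected.

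*Step 2: an additive equation on $\Sigma$.* We construct smooth functions $w_l$ on $O_l$ such that
$$\sum_lw_l=0\ \text{ on }\Sigma,\qquad |w_l|\le C,\qquad c\le\partial_iw_l\le C\quad(i\in P_l). \tag{9}$$
The positive constants will not depend on $(x_{S_0},y)$, and the construction will be continuous in these parameters.

Let $m=2$. Near an equilibrium point, (3) shows that $\phi_i/\phi_j$ is a function of $(x_{S_1},\phi)$ for $i,j\in P_1$. So (2) holds on a dense set, and hence everywhere.

Given (2), connectedness of the slices shows that the direction of $\nabla_{P_1}\phi$ on $\Sigma$ depends only on $x_{P_1}$. Define $w_1(x_{P_1})=-t$, where $t$ is determined by $(x_{P_1},t\mathbf 1)\in\Sigma$. Its gradient is parallel to $\nabla_{P_1}\phi$ at every point of $\Sigma$ above $x_{P_1}$. So $w_1$ is constant on the slices of $\Sigma$ with $x_{P_2}$ fixed. Define $w_2(x_{P_2})=-w_1(t'\mathbf 1)$, where $(t'\mathbf 1,x_{P_2})\in\Sigma$. Then $w_1+w_2=0$ on $\Sigma$, and implicit differentiation gives the bounds in (9).

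Let $m\ge3$. We work with differential forms along the level sets $\Sigma$, and put $\omega_l=\sum_{i\in P_l}\phi_i\,dx_i$. Near an equilibrium point, take $\partial_yu>0$ and set $\lambda=\log\partial_yu(x,\phi(x))$. By (3),
$$e^\lambda\omega_l=-du_{S_l},\qquad V_{ab}\lambda=-V_{ab}\log\phi_i\quad(i\in P_l,\ a,b\notin S_l).$$

Fix a private index $a$. For each other private $b$, choose an index $i(b)$ in a block $P_l$ that contains neither $a$ nor $b$. The formula $\beta(V_{ab})=-V_{ab}\log\phi_{i(b)}$ defines a smooth one-form along level sets on the whole closed cube. It equals $d\lambda$ near each equilibrium point. By density, the identities
$$d\beta=0,\qquad d\omega_l+\beta\wedge\omega_l=0$$
hold everywhere.

Integrate $\beta$ from the point where $\Sigma$ meets the diagonal. By Step 1, this gives a uniformly bounded function $\lambda$ on all of $\Sigma$. The forms $e^\lambda\omega_l$ are closed. Let $w_l$ be their integrals from the same point. Each $w_l$ is constant on the slices with $x_{P_l}$ fixed, so it is a function on $O_l$, and $\partial_iw_l=e^\lambda\phi_i$. Since $\sum_l\omega_l=0$ on $\Sigma$, (9) follows.

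*Step 3: the potential.* For all $y\in J$ define
$$u_{S_l}(x_{S_l},y)=\begin{cases}K'&\text{if }y\ge\phi(x_{S_l},\mathbf 1),\\ -K'&\text{if }y\le\phi(x_{S_l},\mathbf 0),\\ -Kw_l&\text{otherwise.}\end{cases}$$
Let $x$ be interior and $y>\phi(x)$. Then no term is in the second case.

Suppose all terms are in the third case. Move the private coordinates of $x$ in a straight line towards $\mathbf 1$ until they reach a point $x'\in\Sigma$. By monotonicity, the segment stays in $\prod_lO_l$. So (9) gives
$$u(x,y)\ge Kc\,\|x'-x\|_1\ge2(y-\phi(x))$$
once $K$ is large.

If some term is in the first case, then $u(x,y)\ge K'-mKC$, which exceeds $2|J|$ once $K'$ is large.

In the same way, $u(x,y)\le2(y-\phi(x))$ for $y<\phi(x)$. Integrating in $y$ shows that $\phi$ is a stable equilibrium. ∎

### A.5 Theorem 5

#### A.5.1 Upper bound

Write $\phi=\phi_{U^*}$ for the true mechanism and $\eta=n^{-s/(2s+k)}$. Strong convexity gives $|\phi_U|\le|\mathcal S|L$ for all $U\in\mathcal U$. The expectation of the criterion is
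$$\Lambda(U,\tau)=\mathbb E\Big[\big(e^{(\sigma^2-\tau)\partial_y^2/2}U\big)(X,\phi(X))-\min_yU(X,y)\Big].$$
It has three properties, with constants that are uniform over the class.

1. If $\tau\le\sigma^2$, the operator above is a Gaussian average. Jensen's inequality and strong convexity then give $\Lambda(U,\tau)\ge\frac12\|\phi_U-\phi\|_{L^2(p)}^2$.
2. $\Lambda$ is a polynomial in $\tau$ with bounded coefficients, so it is Lipschitz on $[0,2]$. Since $\partial_y^2U\ge1$, we have $\Lambda(U,\sigma^2+h)\le\Lambda(U,\sigma^2)-h/4$ for $0\le h\le h_0$, where $h_0\in(0,1]$ is a constant.
3. Let $U_0\in\mathcal U_n$ be nearest to $U^*$. Then $|\partial_yU_0(x,\phi(x))|\le C\eta$, so strong convexity gives $\Lambda(U_0,\sigma^2)\le C_0\eta^2$.

Put $Z=C_0\eta^2+\sup|\hat\Lambda-\Lambda|$, with the supremum taken over $\mathcal U_n\times[0,2]$.

Suppose $4Z\le h_0$. Properties 2 and 3 give $\hat\Lambda(U_0,\sigma^2+4Z)\le0$. Hence $\hat\tau\le\sigma^2+4Z$ and $\Lambda(\hat U,\hat\tau)\le Z$. By property 2, $\Lambda(\hat U,\min\{\hat\tau,\sigma^2\})\le CZ$. Property 1 then gives
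$$\|\hat\phi-\phi\|^2_{L^2(p)}\le CZ .$$
If $4Z>h_0$, the same inequality holds because the mechanisms are bounded.

It remains to bound $\mathbb EZ$. The difference $\hat\Lambda-\Lambda$ is a combination, with bounded coefficients, of finitely many centred empirical processes. They are indexed by the functions $a_{S,j}(X_S)Y^l$ with $l\le r$ and by $\min_yU(X,y)$. Each function is Lipschitz in the coefficients of $U$, with a square-integrable Lipschitz factor.

The $\delta$-entropy of $\mathcal U$ is $O(\delta^{-k/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). In particular, $\log|\mathcal U_n|=O(\eta^{-k/s})$. Symmetrization and Dudley's entropy bound give
$$\mathbb EZ\le C\eta^2+\frac C{\sqrt n}\int_0^1\max\{\delta,\eta\}^{-k/(2s)}\,d\delta .$$
This is $O(n^{-1/2})$ if $s>k/2$, $O(n^{-1/2}\log n)$ if $s=k/2$, and $O(\eta^2)$ if $s<k/2$.

#### A.5.2 Lower bound

The potentials $y^2/2-f(x_S)y$ with $|S|=k$ embed $k$-dimensional Hölder regression in the model. This gives the lower bound $cn^{-2s/(2s+k)}$, even with complete observations (Stone, 1982).

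For the bound $cn^{-1/2}$, let $T$ be a minimal OOV target. Every cause is recorded, so $|T|\ge2$. Choose $j\in T$ and set
$$a(x)=\prod_{i\in T\setminus\{j\}}\cos\pi x_i,\qquad b_\pm(x)=2\pm\cos\pi x_j,\qquad U_\pm=\tfrac12b_\pm y^2-\delta\,ay .$$
Both $\{j\}$ and $T\setminus\{j\}$ lie in $\mathcal K$, so $U_\pm\in\mathcal U$ for $0<\delta\le1$. The corresponding mechanisms are $\phi_\pm=\delta a/b_\pm$, and $\|\phi_+-\phi_-\|_2^2=c\delta^2$ with $c>0$.

Their conditional means agree in every environment $S$. If $j\notin S$, this follows from the reflection $x_j\mapsto1-x_j$. If $j\in S$, then $S$ omits another member of $T$, and both means are zero.

Relative to $\mathcal N(0,1)$, the conditional densities of $Y$ given $X_S$ are $\mathbb E[e^{y\phi_\pm-\phi_\pm^2/2}\mid X_S]$. Both are at least $e^{-|y|-1}$. Since the means agree, a second-order Taylor expansion shows that they differ by at most $C\delta^2e^{2|y|}$. So each labelled observation has $\chi^2$ divergence $O(\delta^4)$ between the two models. The unlabelled observations have the same law under both.

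Take $\delta=c'n^{-1/4}$ with $c'$ small. The two laws of the full sample are then within $\frac12$ in total variation, and Le Cam's two-point argument gives risk at least $c\,n^{-1/2}$. ∎
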